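# The Mean Square Stability Limit of Long Delayed LMS Filters Without the Independence Assumption

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an LMS filter receives its error signal $d$ samples late, the admissible step size is normally computed as if successive input vectors were independent, although in a tapped delay line they overlap almost entirely.

This work finds the true limit for convergence of the excess mean square error of a long filter, with $N$ taps and step size $a/N$, which identifies a system in independent white noise. Let $d\to\infty$ with $d\le N/\ln^8N$. Let the input be a finite moving average, with positive spectrum $S$, of symmetric, strictly sub-Gaussian i.i.d. variables (for example Gaussian or binary). For all large $N$ the error converges if $a<a^*$ and diverges if $a>a^*$, where

$$a^*=\min\Big\{\frac{\alpha(4)}{\max(S(0),S(\pi))},\ \frac{\alpha(2)}{\max S}\Big\}.$$

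The universal constants $\alpha(4)<1.31$ and $\alpha(2)<1.73$ are given by an explicit variational formula. The exact limit is also found for every fixed $d\ge1$ with white Gaussian or white binary input. In all these cases it lies strictly below the prediction of the independence theory.

## 1. INTRODUCTION

Pipelined circuits and decision directed equalizers cannot apply an LMS correction until some time after the data that produced it. The resulting delayed LMS (DLMS) algorithm was analyzed in [1]–[3]. Theorem 3 of [1] gives conditions for convergence of the excess mean square error (EMSE) with Gaussian or white binary input. It relies on independent input vectors and on a small step approximation. For step size $a/N$ and $d=o(N)$, its conditions reduce to $a\cdot(\text{input power})<2$. Khan [4] has removed the approximation for white Gaussian input. He keeps the independence assumption, and his bound has the same limit.

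Here both simplifications are removed, for long filters in the two cases described in the abstract, and the limit turns out to be different. Section 2 sets up the model. Section 3 studies a random characteristic equation, whose roots determine $a^*$. Sections 4 and 5 treat the coefficients and the EMSE; the main result is Theorem 4. One consequence is that, for white Gaussian input, a delay of one sample *enlarges* the convergence range of a long filter. Section 6 discusses design implications.

Earlier work without the independence assumption includes exact moment recursions for short LMS filters [5][6] and Butterweck's wave theory of long LMS filters [7], which leads to the bound $a\max S<2$. The influence of rare events on mean square behavior was pointed out in [8]. Our energy argument is of the type used in [9], and our treatment of quadratic forms builds on the Gaussian large deviation theory of [10].

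## 2. PROBLEM FORMULATION

The DLMS algorithm is

$$r(t)=g(t)-x(t)^Tw(t),\qquad w(t+d+1)=w(t+d)+\mu x(t)r(t),\qquad t\ge0,\tag{1}$$

with deterministic $w(0)=\dots=w(d)$, $\mu=a/N$ for a fixed $a>0$, and $x(t)=(x_t,\dots,x_{t-N+1})^T$.

The input is $x_t=\sum_{j=0}^qh_j\xi_{t-j}$. The innovations $\xi_t$ are i.i.d. and symmetric, with unit variance and $Ee^{y\xi_t}\le e^{y^2/2}$ for all real $y$. The spectrum $S(\omega)=|\sum h_je^{-ij\omega}|^2$ is fixed, with extreme values $S_{\min}>0$ and $S_{\max}$.

The desired signal is $g(t)=x(t)^Tw^*+\phi(t)$, where $\phi$ is zero mean white noise of power $\Phi>0$, independent of $\xi$. We put $u=w-w^*$ and $\mathrm{EMSE}(t)=E[x(t)^Tu(t)]^2$. Two cases are considered:

1. $d=d(N)\to\infty$ and $d\le N/\ln^8N$.
2. $d\ge1$ is fixed, and $x_t=\xi_t$ is Gaussian or binary ($\pm1$).

Let $D=d+1$ and $n=N/D$. Throughout, $N$ is large, so $d\ge q$. The positive constants $c,C$ may change from line to line but depend neither on $N$ nor on time.

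Let $G_{ts}=x(t)^Tx(s)$. Keeping only the entries with $t-s>d$ gives $G^-$, and keeping those with $|t-s|\le d$ gives $G^0$. On any interval $[t_0,t_1)$, eq. (1) reads

$$(I+\mu G^-)r=\phi-b,\qquad b(t)=x(t)^Tu(\min(t,t_0+d)).\tag{2}$$

Put $\tilde b(t)=x(t)^Tu(t_0+d)-b(t)$, which vanishes for $t\ge t_0+d$. Expanding $|u(t_0+d)+\mu\sum x(t)r(t)|^2$ and using (2) gives

$$|u(t_1+d)|^2+\mu r^T(2I-\mu G^0)r=|u(t_0+d)|^2+2\mu r^T(\phi+\tilde b).\tag{3}$$

We use the following known facts.

* **(F1)** [11] $P(|\xi^TA\xi-\mathrm{tr}A|>y)\le2\exp[-c\min(y^2/\|A\|_F^2,\,y/\|A\|)]$. Consequently $\ln E\exp(\xi^TA\xi-\mathrm{tr}A)\le C\|A\|_F^2$ when $\|A\|\le c$.
* **(F2)** [12] Let symmetric matrices $A_N$ have zero diagonals, bounded Frobenius norms and maximal row norms tending to zero. For bounded Lipschitz $\chi$, replacing $\xi$ by a standard Gaussian vector changes $E\chi(\xi^TA_N\xi)$ by $o(1)$.
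* **(F3)** [13] If $F_j\ge0$ are functions of independent variables, each of which enters at most $k$ of them, then $E\prod F_j\le\prod(EF_j^k)^{1/k}$.
* **(F4)** (Local lemma [14].) Suppose each of $J$ events has probability at most $\epsilon\le1/(4N)$ and is jointly independent of all but $N$ of the others. Then none occurs with probability at least $(1-2\epsilon)^J$.
* **(F5)** Erasing the entries on one side of a diagonal of a matrix of order at most $N$ multiplies its norm by at most $C\ln N$ [15]. Entrywise multiplication by $\rho^{-|t-s|}$, $\rho\ge1$, does not increase the norm (Schur).
* **(F6)** (Bernstein.) The maximum modulus of a trigonometric polynomial of degree at most $N$ is at most twice its maximum over $CN$ equally spaced points.

## 3. ROOTS OF THE CHARACTERISTIC EQUATION

Let $T_B(W)$ be the $B\times B$ Toeplitz matrix with symbol $W$. For $|z|>1$ and a vector $\xi$ of $B$ consecutive innovations, define

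$$K_z(\omega)=\sum_{k>d}z^{-k}\cos k\omega,\qquad Y_B(z)=\frac1D\,\xi^TT_B(SK_z)\xi=\frac1D\sum_{k>d}z^{-k}\sum_iy_iy_{i-k},$$

where $y$ is the response of $h$ to these innovations alone. The matrix has zero diagonal because $d\ge q$. Section 4 shows that $I+\mu G^-$ is locally close to a convolution with transfer function

$$f(z)=1+\frac anY_{N'}(z),\qquad N'\le N-q,\quad N'/N\to1.\tag{4}$$

A root of $f$ outside the unit circle is improbable, but it makes the error grow while it lasts. The limit $a^*$ balances these two effects.

For complex $\lambda$ let

$$W=\frac2DS\,\mathrm{Re}(\lambda K_z),\qquad M_B(\lambda)=\ln Ee^{-\mathrm{Re}\,\lambda Y_B(z)}=\ln Ee^{-\xi^TT_B(W)\xi/2}\ge0.$$

Put $\kappa(s)=e^{-s}/s$ and $\psi(y)=y-\ln(1+y)$, with $\psi=\infty$ for $y\le-1$. Call a sequence $z_N$ *regular* if $D\ln|z_N|\to\sigma\in(0,\infty)$ and it has one of the following types. Each type carries functions $V$ and $\Lambda$.

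**(i)** Case 2, $z_N\to z$. Here $V$ is $W$ evaluated at $z$. For Gaussian input, $\Lambda(\lambda)=\frac D{4\pi}\int_{-\pi}^\pi\psi(V)$. For binary input, $\Lambda(\lambda)=\lim_BDM_B(\lambda)/B$, evaluated at $z$. This limit exists because the geometric decay of the matrix entries gives $|M_{B+B'}-M_B-M_{B'}|\le C$. Hence, for binary input,

$$|M_B(\lambda)-B\Lambda(\lambda)/D|\le C+CB|z_N-z|\quad\text{at }z_N,\text{ for bounded }\lambda.\tag{5}$$

**(ii)** Case 1, $z_N=e^{i\theta+s_N/D}$ with $\theta\in\{0,\pi\}$ and $s_N\to s\in\mathbb C$. Here

$$V(\nu)=S(\theta)\,\mathrm{Re}\,\lambda[\kappa(s+i\nu)+\kappa(s-i\nu)],\qquad\Lambda=\frac1{4\pi}\int_{\mathbb R}\psi(V).$$

**(iii)** Case 1, $\theta_N=\arg z_N\to\theta\in[0,\pi]$ and $D\sin\theta_N\to\infty$. Here

$$V(\nu)=S(\theta)\,\mathrm{Re}\,\lambda\kappa(\sigma-i\nu),\qquad\Lambda=\frac1{2\pi}\int_{\mathbb R}\psi(V).$$

Every sequence in the closed upper half plane with $D\ln|z_N|$ in a compact subset of $(0,\infty)$ has a regular subsequence. Each $\Lambda$ is convex and nonnegative, with $\Lambda(0)=0$.

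In Case 1 (with $\theta_N=\theta$ in type (ii)), summing the geometric series $K_z$ shows that $W(\theta_N+\nu/D)\to V(\nu)$ locally uniformly, and that $|W(\omega)|\le C/(1+D\,\mathrm{dist}(\omega,\pm\theta_N))$. Therefore, in Case 1 and in the Gaussian Case 2,

$$\inf V>-1\ \Longrightarrow\ \liminf_N\min W>-1\ \text{ and }\ \frac D{4\pi}\int_{-\pi}^\pi\psi(W)\to\Lambda(\lambda).\tag{6}$$

Define

$$a^*=\inf_{\text{regular }(z_N)}\ \sup_{\lambda\in\mathbb C}\frac{\mathrm{Re}\,\lambda}{2\sigma+\Lambda(\lambda)}.\tag{7}$$

In Case 2 this is an infimum over $|z|>1$ with $\sigma=D\ln|z|$, and we also denote it by $a_d$.

**Theorem 1:** *Let*

$$\Psi(\lambda,s)=\frac1{2\pi}\int_{\mathbb R}\psi\Big(\lambda e^{-s}\,\frac{s\cos\nu-\nu\sin\nu}{s^2+\nu^2}\Big)d\nu,\qquad\alpha(k)=\inf_{s>0}\sup_{\lambda>0}\frac\lambda{ks+\Psi(\lambda,s)}.$$

*In Case 1,*

$$a^*=\min\Big\{\frac{\alpha(4)}{\max(S(0),S(\pi))},\frac{\alpha(2)}{S_{\max}}\Big\},\qquad\tfrac12\le\alpha(4)<1.31,\quad\alpha(4)\le\alpha(2)<1.73.\tag{8}$$

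*In Case 2, $0<a_d\le1.98$. In both cases $a^*S_{\max}<2$.*

*Proof. The formula.* In type (iii), $\Lambda$ is convex and invariant under conjugation of $\lambda$, so real $\lambda$ is optimal. Rescaling $\lambda$ gives the value $\alpha(2)/S(\theta)$. In type (ii) with real $s$, only $\mathrm{Re}\,\lambda$ matters, and rescaling gives $\alpha(4)/S(\theta)$.

For complex $s$ and real $\lambda$, $V$ is the average of two translates of the function $V$ belonging to $\mathrm{Re}\,s$. By convexity of $\psi$, complex $s$ cannot lower the infimum. For the same reason only real $z>1$ matter in the Gaussian Case 2.

*Upper bounds in (8).* For every $P>0$,

$$\psi(y)\ge-(P-1)y-\psi(P-1).\tag{9}$$

Take $P(\nu)=(\nu^2+\frac14)(\nu^2+\frac94)/|(i\nu+\frac12)^2+1|^2$. Then $P-1$ is the Fourier transform of $p(t)=e^{-|t|/2}(8\cos t-6\sin|t|)/5$, and $\frac1{2\pi}\int\ln P=1$. Thus $\frac1{2\pi}\int\psi(P-1)=\frac35$. By (9) and Parseval's identity,

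$$\Psi(\lambda,s)\ge-\lambda\int_1^\infty p(t)e^{-st}dt-\tfrac35.$$

The integral is below $-0.766$ at $s=0.15$ and below $-0.5783$ at $s=0.3$. This gives both bounds.

*Lower bound in (8).* Note that $\psi'\le1$ and that $\psi(y)/y^2$ decreases. Write $\mathrm{Re}\,\kappa(s+i\nu)=s/(s^2+\nu^2)-v(\nu)$, where $v=\int_0^1e^{-st}\cos\nu t\,dt$ satisfies $|v|\le1$ and $\frac1{2\pi}\int v^2\le\frac12$. It follows that $\Psi(\frac34,s)\le\frac38+\frac12\psi(-\frac34)=\ln2$. The ratio defining $\alpha(4)$ is thus at least $\frac12$ for $s\le0.2$.

Also $\mathrm{Re}\,\kappa\ge-e^{-s}$ and $\frac1{2\pi}\int(\mathrm{Re}\,\kappa)^2=e^{-2s}/(4s)$. Hence $\Psi(0.8e^s,s)\le\psi(-0.8)/(4s)<0.203/s$. It remains to check that $1.6e^s\ge4s+0.203/s$ for $s\ge0.2$. This follows by replacing $e^s$ with its tangent at $\frac12$ on $[0.2,0.77]$, and with its tangent at $1$ beyond.

*Case 2.* We have $\mathrm{Re}[\zeta^D/(1-\zeta)]\ge-C|\zeta|^D$ for $|\zeta|<1$. So $\lambda=c|z|^D$ gives $W\ge-\frac12$ and $\Lambda\le D$, whence $a_d>0$.

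For the upper bound, give the innovations a mean $\beta$, keeping them i.i.d. and binary or Gaussian. The relative entropy per sample is at most

$$H(\beta)=\tfrac{1+\beta}2\ln(1+\beta)+\tfrac{1-\beta}2\ln(1-\beta)\le\beta^2/2+\beta^4/5.$$

If $z^d(1-z)=1.98\beta^2$, then $\beta^2K_z(0)=-1/1.98$. Changing measure and applying Jensen's inequality gives $\Lambda\ge\mathrm{Re}\,\lambda/1.98-DH(\beta)$ (for Gaussian input use (11) below). So it suffices to achieve $H(\beta)\le2\ln|z|$.

For $d=1$ take $\beta=0.96$. Then $H<0.596$, while $2\ln|z|=\ln(1.98\beta^2)>0.6$.

For $d\ge2$ let $\theta=7\pi/12$, $v=\theta/(2d+1)\le7\pi/60$ and $z=e^{2iv}\sin(\theta-v)/\sin(\theta+v)$. Then $\ln|z|=2\,\mathrm{artanh}[(2-\sqrt3)\tan v]$, so $2\ln|z|\ge1.07\tan v$. Moreover

$$z^d(1-z)=\frac{2|z|^{d+1/2}}{\sqrt{1-\cos^2\theta/\cos^2v}}\,\sin v\le3.49\sin v,$$

since the fraction is largest at $d=2$. Therefore $\beta<1$ and $H\le(0.89+0.63\sin v)\sin v\le1.05\tan v$. ∎

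We now compare $M_B$ with its value $M_B^G$ for Gaussian innovations. Along a regular sequence, with $\lambda$ bounded, the $k$-th Fourier coefficient of $W$ is at most $(C/D)e^{-c|k|/D}$ in modulus. Let $B=LD$ with $L$ an integer, let $A=T_B(W)$, and let $W^B$ be the Fejér mean of $W$ of order $B$. Then

$$\|A\|_F^2\le CL,\qquad\|W-W^B\|_\infty\le C/L,\qquad\textstyle\int(W-W^B)^2\le C/(L^2D).\tag{10}$$

Since $\mathrm{tr}A=0$, we have $M_B^G=\frac12\mathrm{tr}\,\psi(A)$, and the Berezin–Lieb inequalities hold:

$$\frac B{4\pi}\int_{-\pi}^\pi\psi(W^B)\le M_B^G\le\frac B{4\pi}\int_{-\pi}^\pi\psi(W).\tag{11}$$

Both are Jensen's inequality: $W^B(\omega)$ is an average of the eigenvalues of $A$, and each eigenvalue is an average of $W$.

**Lemma 1:** *Fix $L$ and $\epsilon\in(0,1)$. Uniformly over bounded $\lambda$ with $A\succeq-(1-\epsilon)I$, we have $E\exp[-(1+\frac\epsilon2)\xi^TA\xi/2]\le C$, and likewise for principal submatrices of $A$. In Case 1 we also have $M_B-M_B^G\to0$.*

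*Proof.* Split $-A=A_1+A_2+A_3$ according to eigenvalues above $\tau$, in $[-\tau,\tau]$, and below $-\tau$. By (10), $A_1$ and $A_3$ have bounded ranks and traces, so $\mathrm{tr}A_2$ is bounded. Discard $A_3\preceq0$.

Write $e^{|v|^2/2}=Ee^{v^T\zeta}$ with $\zeta$ standard Gaussian, and average over $\xi$ first. This gives

$$Ee^{(1+\epsilon)\xi^TA_1\xi/2}\le\det(I-(1+\epsilon)A_1)^{-1/2}\le C.$$

For small $\tau$, Hölder's inequality and (F1) for $A_2$ prove the first claim. It makes $e^{-\xi^TA\xi/2}$ uniformly integrable. The squared row norms of $A$ are $O(1/D)$, so (F2) proves the second claim. ∎

Let $\delta=(\ln N)^{-1/2}$. Let $\gamma$ be the least nonnegative number such that $|f(z)|\ge\delta$ whenever $|z|\ge e^{\gamma/D}$.

**Lemma 2:** *If $a<a^*$, there is $p_1>2$ such that, for each $\epsilon>0$ and all large $N$, $P(\gamma>s)\le e^{-p_1sn}$ for every $s\ge\epsilon$.*

*Proof.* We first show that along a regular sequence, if $\Lambda(\lambda)<\infty$ and $0<\beta<1$, then

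$$\limsup M_{N'}(\beta\lambda)/n\le\Lambda(\lambda).\tag{12}$$

For the binary Case 2 this follows from (5). Otherwise $\Lambda(\lambda)<\infty$ forces $V\ge-1$, and the Gaussian Case 2 follows from (6) and (11), which holds for any order $B$.

In Case 1 take $\beta<\beta'<1$. There are $B$ ways to cut the index set at points spaced $B$ apart, and $T_{N'}(W^B)$ is the average of the corresponding block diagonal parts of $T_{N'}(W)$. Apply Hölder's inequality, Lemma 1 for the two incomplete blocks, and (F1) with (10) for $T_{N'}(W-W^B)$. For large fixed $L$ this yields

$$M_{N'}(\beta\lambda)\le\frac nLM_B(\beta'\lambda)+O(1)+\frac{Cn}{L^2},$$

with $C$ independent of $L$. By Lemma 1, (11) and (6), $\limsup_NM_B(\beta'\lambda)/L\le\Lambda(\beta'\lambda)\le\Lambda(\lambda)$. Letting $L\to\infty$ proves (12).

Choose $a<a'<a^*$ and $2<p_1<p_2=2a'/a$. By (7), each regular sequence has a $\lambda$ with $\mathrm{Re}\,\lambda>a'(2\sigma+\Lambda(\lambda))$. The event $|f(z_N)|\le2\delta$ implies $-\mathrm{Re}\,\lambda Y_{N'}\ge n(\mathrm{Re}\,\lambda/a-o(1))$. Chernoff's bound and (12), with $\beta\to1$, give

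$$P(|f(z)|\le2\delta)\le\exp[-(p_2-o(1))\,nD\ln|z|]\tag{13}$$

at $z=z_N$. By passing to subsequences and conjugating, (13) holds uniformly for $\epsilon\le D\ln|z|\le s_0$, for any fixed $s_0$.

On the circle $D\ln|z|=s\ge1$, the matrix of the quadratic form $f-1$ has norm at most $Ce^{-s}/n$ and squared Frobenius norm at most $Ce^{-2s}/n$. If $\gamma>s$, the maximum principle gives $|f-1|\ge\frac12$ somewhere on this circle. By (F1) and (F6),

$$P(\gamma>s)\le CN\exp(-cne^s)\le e^{-p_2sn}$$

for all $s\ge s_0$, if $s_0$ is large.

If instead $\epsilon\le s<\gamma\le s_0$, then $|f|<\delta$ somewhere in the annulus $s\le D\ln|z|\le s_0$. Except with probability $CNe^{-cN^2}$, all $|y_i|\le N$, and then $|f'|\le aN^4$ there. A union bound of (13) over a net of $N^C$ points completes the proof, since $\ln N=o(n)$. ∎

**Lemma 3:** *If $a>a^*$, there are a regular sequence $z_N$, numbers $\sigma'\in(0,\sigma)$ and $\eta>0$, and an integer $L$ with the following property. For large $N$, a block of $B=LD$ innovations admits a law $Q$, invariant under $\xi\to-\xi$, whose density $Z=dQ/dP$ satisfies*

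$$E_QY_B(z_N)=-L/a,\qquad E_Q\ln Z\le2\sigma'L,\qquad EZ^{1+\eta}\le C.\tag{14}$$

*Proof.* Choose a regular sequence and $a'<a$ with $\mathrm{Re}\,\lambda\le a'(2\sigma+\Lambda(\lambda))$ for all $\lambda$. We may take $z_N$ constant in type (i) and real in type (ii). Let $\lambda$ range over $\mathbb R$ if $z_N$ is real, and over $\mathbb C$ otherwise. Then

$$J(\lambda):=\mathrm{Re}\,\lambda/a-\Lambda(\lambda)\le2\sigma a'/a-(1-a'/a)\Lambda(\lambda).$$

We claim that $\Lambda\to\infty$ as $|\lambda|\to\infty$. In the binary Case 2, one of the Fourier coefficients of $W$ at lags $k=D,D+1$ has modulus at least $c|\lambda|$. Pair the innovations at that lag, and make each pair equal or opposite, with different pairs independent. Averaging shows $\max_\xi(-\xi^TA\xi)\ge c|\lambda|B-O(1)$, so $\Lambda\ge c|\lambda|-D\ln2$. In the other cases $V$ takes negative values for each $\lambda\ne0$, so $\Lambda=\infty$ for large $|\lambda|$. Thus $J<-1$ on some sphere $|\lambda|=R$.

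Fix $\sigma'\in(\sigma a'/a,\sigma)$ and put $J_N=\mathrm{Re}\,\lambda/a-M_B/L$. Let $\tilde J_N$ be the same expression with $M_B^G$, except in the binary Case 2, where $\tilde J_N=J_N$. By (10), (11) and Fatou's lemma, or by (5), we have $\limsup\tilde J_N(\lambda')\le J(\lambda)$ as $N,L\to\infty$ and $\lambda'\to\lambda$. By compactness we can fix $L$ so that, for large $N$, $\tilde J_N\le2\sigma'-c$ for $|\lambda|\le R$ and $\tilde J_N<-1$ for $|\lambda|=R$.

The convex set $\{\tilde J_N\ge-1\}$ contains $0$, so it lies in $|\lambda|<R$, and $\tilde J_N=-1$ on its boundary. Outside the binary Case 2, $\mathrm{tr}\,\psi(A)$ is bounded on this set, so Lemma 1 applies there. In every case, therefore, $J_N-\tilde J_N\to0$ uniformly on the set. Since $J_N(0)=0$, the function $J_N$ attains its maximum at an interior point $\lambda_N$.

Take $Z=\exp[-\mathrm{Re}\,\lambda_NY_B(z_N)-M_B(\lambda_N)]$. The vanishing of the gradient of $J_N$ is the first relation in (14). It implies $E_Q\ln Z=LJ_N(\lambda_N)$, which gives the second. The third follows from Lemma 1, or from boundedness in the binary Case 2. ∎

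## 4. CONVERGENCE OF THE COEFFICIENTS

Let $m=\lceil\ln^2N\rceil$ and $\ell=mD$. *Slot* $j$ is the interval $[j\ell,(j+1)\ell)$. Let $I_j=[t_0,t_1)$ be the union of slots $j-1$ and $j$.

The *core* of slot $j$ consists of the $N'=N-2\ell-q+1$ innovations with indices in $[t_1-N,t_0-q]$. Let $y$ be the response of $h$ to the core, and let $R_j(k)=N^{-1}\sum_iy_iy_{i-k}$. Write $f_j,\gamma_j$ for the corresponding $f,\gamma$, so that $f_j(z)=1+a\sum_{k>d}R_j(k)z^{-k}$.

**Lemma 4:** *On $I_j\times I_j$ we have $G_{ts}=NR_j(t-s)+(\Delta_j)_{ts}$. The matrix $\Delta_j$ depends on two intervals of $O(\ell)$ innovations, each innovation enters $O(1)$ of the $\Delta_j$, and*

$$P(\|\Delta_j\|>N/\ln^2N)\le\exp(-c\ln^4N).$$

*Proof.* Let $H_x=(x_{t-i})$ and $H_y=(y_{t-i})$, with $t\in I_j$ and $0\le i<N$. Then $G=H_xH_x^T$. Every row of $H_y$ contains the whole support of $y$, so $H_yH_y^T=(NR_j(t-s))$.

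The matrices $H_x,H_y$ differ only in their first and last $2\ell+q$ columns. Thus $\Delta_j$ is a signed sum of four products $HH^T$, where each $H$ is a Toeplitz matrix formed from at most $5\ell$ consecutive samples. The norm of $H$ is at most the maximum modulus of the Fourier transform of those samples. At each frequency this transform is sub-Gaussian with variance parameter $O(\ell)$. Now use (F6) and $N/(\ell\ln^2N)\ge c\ln^4N$. ∎

Call a slot *atypical* if $\max_\omega|\sum_{|k|\le d}R_j(k)e^{ik\omega}-S(\omega)|>\epsilon_0$, where $\epsilon_0>0$ is fixed. At each $\omega$ the sum is a quadratic form with mean $S(\omega)N'/N$, and with norm and squared Frobenius norm $O(1/n)$. By (F1) and (F6), a slot is atypical with probability at most $e^{-cn}$. If it is not atypical and $\|\Delta_j\|\le N/\ln^2N$, then (F5) gives

$$\|\mu G^0-aT(S)\|\le a\epsilon_0+o(1)\quad\text{on }I_j\times I_j.\tag{15}$$

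The state of the algorithm is $U(t)=(u(t),\dots,u(t+d))$, with norm $\max_i|u(t+i)|$. Let $\Pi(t,s)$ be its transition matrix when $\phi=0$.

**Theorem 2:** *In Cases 1 and 2, if $a<a^*$, there is $p>2$ such that for all large $N$ and all $t\ge s$,*

$$E\|\Pi(t,s)\|^p\le N^C\exp[-(t-s)/N^C].$$

*Proof.* By stationarity take $s=0$. Theorem 1 lets us choose $\epsilon_0$ with $a(S_{\max}+4\epsilon_0)<2$. Group the slots into *frames* of $N^3$ slots. Let $X_j$ be the largest squared entry of $x(t)$, $t\in I_j$. Call slot $j$

* *overloaded* if $X_j>N^2$;
* *irregular* if $\|\Delta_j\|>N/\ln^2N$, or if it begins a frame on which $\sum x(t)x(t)^T\succeq I$ fails;
* *good* if it is not overloaded, irregular or atypical, and *bad* otherwise.

By (F1), all entries of the sample covariance of a frame are within $S_{\min}/(2N)$ of their means, except with probability $2N^2e^{-cN}$. With Lemma 4, a slot is therefore irregular with probability at most $\exp(-c\ln^4N)$.

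*Runs of good slots.* On such a run, $\mu G^0-aT(S)$ is block tridiagonal with respect to the slots. Hence (15) gives $2I-\mu G^0\succeq cI$. On any subinterval $[t_0,t_1)$ of the run, eq. (3) then gives

$$\|U(t_1)\|^2+\sum r(t)^2\le N^C\|U(t_0)\|^2.\tag{16}$$

Consider a frame $[t',t'')$ in the run with $t'\ge t_0+d$. The vectors $u(t)$, $t'\le t\le t''+d$, differ from one another by sums of terms $\mu x(s)r(s)$ with $t'-d\le s<t''$. Also $|u(t')|^2\le\sum_{t'\le t<t''}[x(t)^Tu(t')]^2$, and $x(t)^Tu(t)=-r(t)$. Therefore

$$\|U(t'')\|^2\le N^C\sum_{t'-d\le t<t''}r(t)^2.$$

By (16), among any $k$ such frames there is one with $\|U(t'')\|^2\le N^C\|U(t_0)\|^2/k$. Applying (16) again from $t''$ shows that the norm is halved within $N^C$ samples. So the transition over a run of length $T$ has norm at most $N^Ce^{-T/N^C}$.

*Bad slots.* During $D$ steps, all residuals are computed from vectors already in the state. Hence the transition over slot $j$, or an initial part of it, always has norm at most $(1+aDX_j)^m$.

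If the slot is neither overloaded nor irregular, there is a better bound. Put $\rho=e^{\gamma_j/D}$. By (F5), the matrix with entries $\rho^{s-t}(I+\mu G^-)_{ts}$ on the slot is within $O(1/\ln N)$ of the lower triangular Toeplitz matrix of $f_j(\rho z)$. The inverse of the latter is the Toeplitz matrix of $1/f_j(\rho z)$, of norm at most $1/\delta$. By (2), $|r|\le2\rho^\ell|b|/\delta$. The transition thus has norm at most $N^Ce^{m\gamma_j}$.

*Averaging.* The number of runs exceeds the number of bad slots by at most one. Hence

$$\|\Pi(t,0)\|\le N^Ce^{-t/N^C}\prod_{0\le j\le t/\ell}F_j^{(1)}F_j^{(2)}F_j^{(3)}.\tag{17}$$

Here $F_j^{(1)}=X_j^{Cm}$ on overloaded slots, $F_j^{(2)}=N^{Cm}$ on irregular slots, and $F_j^{(3)}=N^Ce^{m\gamma_j}$ on atypical slots. Each factor is $1$ otherwise.

Take $2<p<p'<p''<p_1$. By Hölder's inequality we need the $p'$-th moment of $\prod F_j^{(3)}$ and a fixed higher moment of the other two products. We apply (F3) to each.

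1. An innovation enters $O(N/\ell)$ factors $F^{(1)}_j$. Since $P(X_j>y)\le CNe^{-cy}$, the moment required by (F3) is at most $1+E[X_j^{Cn};X_j>N^2]\le1+e^{-N}$.
2. An innovation enters $O(1)$ factors $F_j^{(2)}$. The required moment is at most $1+N^{Cm}e^{-c\ln^4N}$.
3. An innovation enters at most $k=\lceil N/\ell\rceil$ cores, where $km\sim n$ and $k\ln N=o(n)$. By Lemma 2 the required moment is at most
$$1+e^{o(n)}E[e^{p''n\gamma_j};\text{atypical}]\le1+e^{o(n)}\big(e^{p''\epsilon n-cn}+e^{-(p_1-p'')\epsilon n}\big).$$
The constant $c$ does not depend on $\epsilon$, so we may choose $\epsilon<c/p''$.

All three moments are at most $1+\exp(-c\ln^4N)$. This growth per slot is negligible against the decay in (17). ∎

## 5. CONVERGENCE OF THE EMSE

The noise is white and independent of the stationary input. Superposition therefore gives

$$\mathrm{EMSE}(t)=e_0(t)+\Phi\sum_{k=1}^te_k.\tag{18}$$

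Here $e_0(t)\ge0$ comes from the initial state, and $e_k\ge0$ is the mean square response of $x(t)^Tu(t)$ to a unit noise impulse at time $t-k$.

**Theorem 3:** *In Cases 1 and 2, if $a<a^*$ and $N$ is large, $\mathrm{EMSE}(t)$ converges geometrically. As $N\to\infty$ its limit satisfies*

$$\frac{aS_{\min}}{2-aS_{\min}}-o(1)\le\frac{\mathrm{EMSE}(\infty)}\Phi\le\frac{aS_{\max}}{2-aS_{\max}}+o(1).$$

*For white input of unit power, $\mathrm{EMSE}(\infty)\to\Phi a/(2-a)$.*

*Proof.* By Theorem 2 and Hölder's inequality, $e_0(t)$ and $e_k$ decay geometrically. To compute the limit take $u(0)=0$. Since $p>2$, the same estimate and Minkowski's inequality bound $E|u(t)|^2$, and a moment of $E[r(t)^2\mid\xi]$ of order greater than one, by $N^C$ uniformly in $t$.

Take expectations in (3) on $[0,T)$. Using $Er(t)\phi(t)=\Phi$ and $Er(t)^2=\Phi+\mathrm{EMSE}(t)$, we get

$$2\,\mathrm{EMSE}(\infty)=\lim_{T\to\infty}T^{-1}E[r^T\mu G^0r].$$

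On each $I_j$, the bound (15) fails with probability at most $\exp(-c\ln^4N)$, and each fixed moment of its left side is at most $N^C$. By Hölder's inequality, replacing $\mu G^0$ by $aT(S)$ changes the right side by at most $C\epsilon_0(\Phi+\mathrm{EMSE}(\infty))+o(1)$. The result follows because $\epsilon_0$ is arbitrary and $S_{\min}I\preceq T(S)\preceq S_{\max}I$. ∎

The next theorem shows that the condition $a<a^*$ cannot be relaxed beyond the point $a^*$.

**Theorem 4:** *In Cases 1 and 2, let $\mu=a/N$ and let $a^*$ be given by (7), that is, by (8) in Case 1.*

* *If $a<a^*$, then $\mathrm{EMSE}(t)$ converges for all large $N$.*
* *If $a>a^*$, then for all large $N$, $\mathrm{EMSE}(t)$ grows exponentially, whatever the initial coefficients.*

*Proof.* Only the second part remains. Take the objects of Lemma 3. Let $Q$ also denote the law under which consecutive blocks of $B$ innovations are independent with law $Q$. By (14) and Hölder's inequality, an event $\mathcal A$ depending on $k$ blocks satisfies

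$$Q(\mathcal A)\le C^kP(\mathcal A)^{\eta/(1+\eta)}.\tag{19}$$

With (F1), this shows that a zero diagonal quadratic form in at most two blocks has, under $Q$, an exponential tail at the scale of its Frobenius norm.

*The mean characteristic function.* Put

$$\bar f(z)=1+(a/L)E_QY_B(z)=1+\sum_{d<k<B+q}\bar f_kz^{-k}.$$

By (14), $\bar f(z_N)=0$. For a real unit vector $(v_k)$, the sum $\sum v_k\bar f_k$ is the $Q$-mean of a zero diagonal form of Frobenius norm $O(B^{-1/2})$. Hence $\sum\bar f_k^2\le C/D$, and $|\bar f(z)-1|\le C|z|^{-D}$ for $|z|\ge1$.

By Jensen's formula, the roots $\zeta_i$ of $\bar f$ outside the unit circle satisfy $\sum\ln|\zeta_i|\le\frac12\ln(1+\sum\bar f_k^2)\le C/D$. So at most $C$ of them have $D\ln|\zeta_i|\ge\sigma'$. Choose $\tau=\tau_N$ in the middle third of $(\sigma',\sigma)$, at distance at least $c$ from every $D\ln|\zeta_i|$. Put $\rho=e^{\tau/D}<|z_N|$. Then

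$$|\bar f|\ge c_0>0\quad\text{on }|z|=\rho,\tag{20}$$

with $c_0$ independent of $N$. To see this, suppose $\bar f(v_N)\to0$ along a subsequence with $|v_N|=\rho$. The functions $s\mapsto\bar f(v_Ne^{s/D})$ are uniformly bounded on $\mathrm{Re}\,s>-\sigma'$, and are uniformly close to $1$ for large $\mathrm{Re}\,s$. By the theorems of Montel and Hurwitz, a subsequence has zeros tending to $0$. This contradicts the choice of $\tau$.

*Concentration under $Q$.* Say that slot $j$ *fails* if it is overloaded, if $\|\Delta_j\|>N/\ln^2N$, or if $\max_{|z|=\rho}|f_j-\bar f|>c_0/10$. The first two events have $Q$-probability at most $\exp(-c\ln^4N)$. This follows from (19), applied to single samples and to the $O(m)$ blocks entering $\Delta_j$.

For the third, fix $|z|=\rho$ and split $Y_{N'}(z)$ into contributions of pairs of blocks. Distinct blocks contribute mean zero, by sign symmetry. There are $(1+o(1))n/L$ complete blocks and at most two incomplete ones. Thus $E_Qf_j=\bar f+o(1)$, uniformly on the circle.

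A pair of blocks at distance $k$ contributes a variable with an exponential tail at scale $Ce^{-ck}$. For each $k$, these variables form two families of independent terms. Apply Hölder's inequality over the families, with weights proportional to $e^{-ck}$. The centered real and imaginary parts of $Y_{N'}$ then have moment generating functions at most $e^{Cny^2}$ for $|y|\le c$. By Chernoff's bound and (F6), the third event has $Q$-probability at most $e^{-cn}$.

*Probability of no failure.* Let $T$ be a multiple of $\ell$, and let $\mathcal A_T$ be the event that no slot in $[0,T)$ fails. A failure shares blocks with $O(N/\ell)$ others. So (F4) gives $Q(\mathcal A_T)\ge\exp[-o(1)T/D]$, where $o(1)$ refers to $N\to\infty$, uniformly in $T$.

The event $\mathcal A_T$ depends on $k\le T/B+CN$ blocks. For $0<\epsilon\le\eta/2$, Hölder's inequality gives

$$P(\mathcal A_T)\ge Q(\mathcal A_T)^{1+1/\epsilon}(EZ^{1+\epsilon})^{-k/\epsilon}.$$

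By (14) and Taylor's formula, $\ln EZ^{1+\epsilon}\le2\epsilon\sigma'L+C\epsilon^2$. Since $\tau-\sigma'\ge(\sigma-\sigma')/3$, a small fixed $\epsilon$ yields

$$P(\mathcal A_T)\ge c_N\,\rho^{-2T}e^{cT/D},\tag{21}$$

where $c_N>0$ denotes constants independent of $T$.

*Growth on $\mathcal A_T$.* Let $F$ be causal convolution with transfer function $\bar f(\rho z)$, acting on square summable sequences indexed by $t\ge0$. Then $c_0|y|\le|Fy|\le C|y|$, by (20). Since $\bar f(z_N)=0$, the unit vector $v$ proportional to $\overline{(\rho/z_N)^t}$ is orthogonal to the range of $F$.

Define $\mathcal E$, supported on $[0,T)^2$, by $(F+\mathcal E)_{ts}=\rho^{s-t}(I+\mu G^-)_{ts}$ there. On $\mathcal A_T$, the block diagonal and the first block subdiagonal of $\mathcal E$ each have norm at most $c_0/10+o(1)$, by Lemma 4 and (F5). All other nonzero entries have $t-s>\ell>B+q$ and modulus at most $aN^2\rho^{s-t}$. They contribute at most $N^Ce^{-\tau m}=o(1)$. Thus $\|\mathcal E\|\le c_0/4$.

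It follows that

$$|v-(F+\mathcal E)y|\ge\tfrac12\quad\text{for every }y.\tag{22}$$

Indeed, otherwise $|y|<2/c_0$, so $|\langle v,(F+\mathcal E)y\rangle|\le|\mathcal Ey|<\frac12$. But this inner product is within $\frac12$ of $1$.

Let $v'$ be a finitely supported truncation of $v$ with $|v-v'|\le\frac14$, chosen independently of $T$. For large $T$, solve $(F+\mathcal E)y=v'$ on $[0,T)$ and extend $y$ by zero. By (22), the part of $Fy$ on $[T,\infty)$ has norm at least $\frac14$. That part depends only on the last $B+q$ entries of $y$ before $T$, so those entries have norm at least $c$.

Now $(\rho^ty_t)$ solves the system with matrix $I+\mu G^-$ and the fixed right side $(\rho^tv'_t)$. Hence $\|(I+\mu G^-)^{-1}\|\ge c_N\rho^T$ on $\mathcal A_T$. By (2) and (21),

$$\sum_{t<T}[\Phi+\mathrm{EMSE}(t)]\ge\Phi\,E\|(I+\mu G^-)^{-1}\|^2\ge c_Ne^{cT/D}.$$

For $u(0)=0$, the sequence (18) is nondecreasing, so it grows exponentially. Other initial coefficients only add the term $e_0(t)\ge0$. ∎

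Under the independence assumption, delay narrows the convergence range [3][4]. In a tapped delay line the opposite can happen.

**Corollary:** *Let the input be white Gaussian with unit power, and let $\mu=a/N$ with $0.77<a\le0.78$. For all large $N$ the EMSE diverges when $d=0$ and converges when $d=1$.*

*Proof.* The divergence proof did not use $d\ge1$. So it suffices to show that $a_0\le0.77$ and $a_1>0.78$.

For $d=0$, use (9) with the spectrum $P$ whose covariances are $6(-\beta)^{|k|}$, where $\beta=\sqrt{2/3}$. At $z=3.62\beta$ this gives $\Lambda\ge\mathrm{Re}\,\lambda/0.77-(5-\ln2)/2$. Since $(5-\ln2)/2<2.16<2\ln z$, we get $a_0\le0.77$.

For $d=1$ and real $z>1$, put $y=z^{-2}$ and $\lambda=2l/y$. Then

$$|1-e^{i\omega}/z|^2(1+W)=1+y-2\sqrt y(1+l)\cos\omega+2l\cos2\omega.$$

For $v>0$ and $\beta=\sqrt y(1+l)/(v+l)$, the right side equals $v|1-\beta e^{i\omega}+(l/v)e^{2i\omega}|^2$ plus the constant $1+y-v-l^2/v-v\beta^2$. If this constant is nonnegative, Jensen's formula gives $\Lambda\le-\ln v$. The ratio in (7) is then at least

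$$\frac{l}{y\ln[1/(y\sqrt v)]}.$$

For $y\le0.85$ the pair $(l,v)=(\frac38,\frac35)$ is admissible, and the ratio is at least $el\sqrt v>0.789$. For $0.85\le y<1$ the pair $(\frac3{13},\frac9{13})$ is admissible, and the bound is smallest at $y=0.85$, where it exceeds $0.783$. ∎

## 6. CONCLUSION

Theorems 1–4 give the mean square convergence range of long DLMS filters in Cases 1 and 2. For growing delays the limit depends only on $S_{\max}$, $S(0)$ and $S(\pi)$. It is the same for Gaussian and binary innovations and for every admissible growth rate of the delay.

For white input, the steady state formula of [1] is asymptotically correct when $a<a^*$. The EMSE nevertheless diverges before that formula becomes infinite.

The divergence is caused by rare input records. For $a^*<a<2/S_{\max}$ the estimates for good slots still hold, and bad slots are rarer than any power of $1/N$. A simulation of a long filter may therefore look stable in this range, so a design that requires a bounded mean square error should use $a<a^*$.

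The point $a=a^*$, colored input with a fixed delay, and delays comparable to $N$ are not settled here.
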